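# Optimal Skyline Computation in Every Dimension Based on Worst-Direction Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing among candidates under several criteria often starts with the *skyline*, the set of candidates that no other candidate dominates. We study how many pairwise comparisons are needed to find the $k$ skyline points among $n$ candidates ranked along $d$ directions. Groz, Mallmann-Trenn, Mathieu and Verdugo (2020) left this question open for large $d$, both with and without noise. We settle both cases for randomized algorithms and all $n$, $d$ and $k$. With noisy comparisons and failure probability $\delta$, the optimal expected number of comparisons is $\Theta(nd\log(k/\delta))$. With exact comparisons it is $\Theta(nd\log(2+k/d))$, which is linear in the input size precisely when $k=O(d)$. The algorithms do not need to know $k$. They use an optimistic worst-direction index, resembling that of preference-directed bandits, so that the cost of confidence across directions is paid once per refuted candidate.

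## 1 Introduction

Machine learning models, database records and design alternatives are routinely judged on many criteria at once. When the trade-off between the criteria is not fixed in advance, the natural shortlist consists of the undominated candidates. This set is called the set of maxima (Kung et al., 1975), the Pareto front, or the skyline (Börzsönyi et al., 2001).

Often the criteria are available only through *comparisons*. A human rater, for example, can say which of two models reasons better, and is sometimes wrong. Groz and Milo (2015) began the study of skylines under such noise. The best previous bounds, due to Groz et al. (2020), are $O(nd\log(dk/\delta))$ and $O(ndk\log(k/\delta))$. The first pays a factor logarithmic in the dimension, and the second a factor linear in the output size. Groz et al. asked for the optimal bound in arbitrarily large dimension. They also asked whether $O(nd\log k)$ comparisons suffice when there is no noise.

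A related method is the PrefUCB algorithm of Ma et al. (2026), designed for regret minimization under a preference cone. It keeps an optimistic index for each direction and scores an action by the *minimum* of these indices. Because this score is monotone under dominance, maximizing it steers the learner away from dominated actions. Ma et al. do not seek to recover the whole front, and their analysis pays for a union bound over the directions.

In this paper, we use two similar principles to recover the front. A monotone index produces the skyline points one at a time, and a worst-direction index decides whether an earlier skyline point dominates a candidate. One failing direction determines a minimum, so each potential dominator has to be refuted only once, however many directions there are. Our contributions are the following.

- For noisy comparisons, we propose the *PrefSky* algorithm and prove that its cost $O(nd\log(k/\delta))$ is optimal for all parameter values.
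- For exact comparisons, we prove that the optimal randomized cost is $\Theta(nd\log(2+k/d))$. This answers the second question affirmatively and shows that $nd\log k$ is not the true rate in high dimension.
- We give a deterministic algorithm that attains the exact-comparison rate up to an additive $O(kd\log k)$.

## 2 Problem Formulation

In this section, we define skylines, specify the comparison models, and describe the obstacles to an optimal algorithm. Logarithms are to base two, and $[m]=\{1,\dots,m\}$.

### 2.1 Preference Directions and Skylines

**Definition 1 (Dominance and Skyline).** Let $X$ be a set of $n$ distinct points in $\mathbb R^d$, whose coordinates we call *directions*. Ties within a direction are allowed. A point $b$ *dominates* $a\ne b$ if $a_j\le b_j$ for all $j\in[d]$. The *skyline* consists of the points of $X$ that no point of $X$ dominates. A set $F$ *covers* $a$ if it contains $a$ or a point dominating $a$.

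**Example 1.** Let $C=\{x:\mathbf Wx\ge0\}$ be a preference cone, where $\mathbf W$ has $d$ rows. If reward vectors $r$ have distinct images $\mathbf Wr$, their Pareto $C$-optimal set in the sense of Ma et al. (2026) is the skyline of these images.

### 2.2 Skyline Computation from Comparisons

The algorithm knows $n$ and $d$. A *comparison* names two points $a,b$ and a direction $j$, and asks whether $a_j<b_j$. In the *exact model* the answer is correct. In the *noisy model* each answer is flipped independently with probability $1/3$, and questions may be repeated.

**Definition 2 (Error and Cost).** An algorithm is *$\delta$-correct* if, on every input, it halts almost surely and returns the skyline with probability at least $1-\delta$. Its *cost* at $(n,d,k)$ is its largest expected number of comparisons over inputs with at most $k$ skyline points.

Throughout, $n,d\ge2$, $1\le k\le n$ and $0<\delta\le1/3$. All implicit constants are absolute.

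### 2.3 Core Challenges

- **Unreliable directions.** Making all $d$ directions reliable at once costs a factor $\log d$. Within our budget, some directions will be sorted incorrectly.
- **Unreliable candidates.** Making all $n$ candidates reliable costs a factor $\log n$. Some dominated points will therefore pass their tests.
- **Sorting is too expensive.** When $n=d=k$, the exact model allows only $O(1)$ comparisons per coordinate, which is too few to sort even the output.

## 3 Algorithm and Theory

In this section, we reduce skyline computation to a monotone index and a worst-direction test. We then assemble the algorithm and state its guarantees.

### 3.1 A Directional Characterization of the Skyline

Lexicographic order is a monotone index that can be evaluated by comparisons: a dominator is always lexicographically larger. Write $s_1,s_2,\dots$ for the skyline points in decreasing lexicographic order.

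**Lemma 1 (Monotone Index).** *Let $F=\{s_1,\dots,s_i\}$. If $F$ is the whole skyline, it covers $X$. Otherwise, $s_{i+1}$ is the lexicographically largest point not covered by $F$.*

*Proof.* Suppose some point is uncovered, and let $x$ be the largest one. A dominator of $x$ would be larger and, by transitivity, also uncovered. Hence $x$ is a skyline point. Both claims follow, because the uncovered skyline points are exactly those outside $F$. ∎

Coverage is a maximum of worst-direction scores:

$$
F\text{ covers }a\iff \max_{b\in F}\ \min_{j\in[d]}\ \mathbb I(a_j\le b_j)=1. \tag{1}
$$

Here the maximum over an empty set is zero.

### 3.2 The Preference-Directed Skyline Algorithm

In this part, we describe PrefSky. It runs in phases with a growing guess $z$ for the skyline size, and stops at the first phase that returns a set. Within a phase, the set $F$ is stored in $d$ lists, one per direction, each meant to be in nondecreasing order.

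> **Algorithm 1: One phase of PrefSky with guess $z$**
>
> 1. Split $X$ in a fixed way into $\lceil n/z^2\rceil$ groups of at most $z^2$ points. Sort each group in decreasing lexicographic order. Set $F=\emptyset$.
> 2. In each group, delete the first point as long as $\mathrm{Covered}(\text{first point},F)$ answers yes. Call the remaining first points the *offers*.
> 3. If there is no offer, return $F$. Otherwise, select an offer $x$.
> 4. If $\mathrm{Covered}(x,F)$ answers yes, return $F$.
> 5. If $|F|=z$, end the phase and report *overflow*. Otherwise, move $x$ from its group to $F$, insert it into the $d$ lists, and go to line 2.

**Optimistic worst-direction test.** The routine $\mathrm{Covered}(a,F)$ replaces each indicator in (1) by an optimistic index $U_j(b)$, initially 1. A point $b\in F$ is *alive* while $\min_jU_j(b)=1$. For $j=1,\dots,d$, the routine searches list $j$ for the alive points with $b_j<a_j$. It *refutes* them by setting $U_j(b)=0$. It answers yes if some point is alive at the end.

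**Exact implementation.** The guesses are $z_i=d\cdot2^{2^i}$ for $i\ge0$. Among the alive points, those to be refuted form a prefix of list $j$. We find this prefix by doubling from the bottom, followed by binary search. Line 3 selects the lexicographically largest offer, and line 5 uses binary insertion.

**Noisy implementation.** The guesses are $z_0=\lceil3/\delta\rceil$ and $z_{i+1}=z_i^2$. Put $\varepsilon=z^{-6}$. Every search and insertion is a noisy binary search of the entire list with error $\varepsilon$. Groups are sorted by repeated insertion, using the lexicographic comparison of Lemma 4 below.

The procedure $\mathrm{Vote}(\alpha,\beta)$ repeats one comparison and tracks the number of yes answers minus the number of no answers. It returns no when this count reaches $-\alpha$, and yes when it reaches $\beta$. Suppose the search in direction $j$ places an alive point $b$ below $a$.

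- If $d\le z$, we refute $b$ immediately.
- If $d>z$, we refute $b$ only if a vote on "$b_j<a_j$" returns yes, with

$$
\alpha=\lceil\log(1/\varepsilon)\rceil,\qquad \beta=\lceil\log(d/\varepsilon)\rceil. \tag{2}
$$

Only $\beta$ depends on $d$, and each $b$ reaches that threshold at most once per call.

Line 3 runs the knockout tournament of Lemma 5 with error $\varepsilon$. A *duel* between two offers makes fresh calls to Covered on both, and one lexicographic comparison. An offer reported uncovered beats one reported covered. In all other cases the lexicographic comparison decides.

### 3.3 Theoretical Results

In this part, we give matching upper and lower bounds in both models.

**Theorem 1 (Noisy Comparisons).** *PrefSky is $\delta$-correct and has cost*

$$O\big(nd\log(k/\delta)\big).$$

*Every $\delta$-correct algorithm in the noisy model has cost $\Omega(nd\log(k/\delta))$.*

**Theorem 2 (Exact Comparisons).** *There is an always-correct randomized algorithm with cost*

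$$O\big(nd\log(2+k/d)\big),$$

*and every $1/3$-correct algorithm has cost $\Omega(nd\log(2+k/d))$. The exact implementation of PrefSky is deterministic and has cost $O(nd\log(2+k/d)+kd\log k)$.*

The upper bounds are proved in Appendices A and B, and the lower bounds in Appendix C.

**Proof sketch.** Under noise, a phase depends only on the groups containing the first $z+1$ skyline points, and on one separating direction for each ordered pair of these points. A union bound over $\operatorname{poly}(z)$ events therefore suffices.

Without noise, the $d$ searches of a test share at most $k$ refutations, so concavity gives a cost of $O(d\log(2+k/d))$ per test. For large skylines, a batched refutation procedure avoids sorting the lists.

The lower bounds hide either a few raised coordinates among many, or each point's dominator in one of $\lfloor d/2\rfloor$ staircases.

**Corollary 1.** *Without a restriction on the output size, the optimal randomized cost is $\Theta(nd\log(2+n/d))$ in the exact model and $\Theta(nd\log(n/\delta))$ in the noisy model.*

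**Remark 1.** For constant $\delta$, noise multiplies the optimal cost by $\Theta(\log(2k)/\log(2+k/d))$. This factor is constant when $d\le\sqrt k$, and is $\Theta(\log(2k))$ when $d\ge k$.

**Remark 2.** In Example 1, the upper bounds hold for every cone. The lower bounds hold whenever the rows of $\mathbf W$ are linearly independent, since any $d$ rankings can then be realized. They also hold for algorithms tailored to $k$, and the hard inputs have no ties.

## 4 Related Works

**Maxima with exact comparisons.** Kung et al. (1975) proved an $\Omega(n\log n)$ lower bound and gave fast algorithms in fixed dimension. Kirkpatrick and Seidel (1985) made these algorithms output-sensitive. Chan and Lee (2015) obtained optimal leading constants in dimensions two and three. Our concern is the joint dependence on $d$ and $k$.

The use of groups with a repeatedly squared guess comes from the convex hull algorithm of Chan (1996). Doubling search is due to Bentley and Yao (1976). Our routine for large skylines calls the set-maxima algorithm of Goddard et al. (1993).

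**Skylines with noisy comparisons.** Feige et al. (1994) developed the noisy search and tournament that we use. Our vote is Wald's sequential test. Kenyon and King (1994) showed for Boolean functions that the overhead from noise can depend on certificate size rather than input size. Groz and Milo (2015) extract skyline points as lexicographic maxima among uncovered points, and our duel follows that approach.

The closest work is that of Groz et al. (2020), whose lower bound also reduces from finding nonzero bit vectors. The table compares the results.

| | Groz et al. (2020) | This paper |
|---|---|---|
| Noisy, upper bound | $O(nd\log(dk/\delta))$ and $O(ndk\log(k/\delta))$ | $O(nd\log(k/\delta))$ |
| Noisy, lower bound | $\Omega(nd\log k)$ for $d=k$ | $\Omega(nd\log(k/\delta))$ for all parameters |
| Exact | $O(nd\log(dk))$ | $\Theta(nd\log(2+k/d))$ |

**Multi-objective bandits.** Auer et al. (2016) and Ararat and Tekin (2023) identify Pareto sets from noisy reward vectors, where the cost depends on numerical gaps. Our optimistic worst-direction index resembles that of Ma et al. (2026). We apply ours to the indicators in (1), with sequential votes in place of KL confidence bounds.

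## 5 Conclusion

We determined the randomized comparison complexity of the skyline, up to constant factors, for every dimension and output size, with and without noise. Both rates rest on the fact that a single failing direction refutes a potential dominator. Our bounds count comparisons and do not address total running time. The deterministic bound is optimal when $k\log k=O(n)$, or when $d\le k^{1-c}$ for a fixed $c>0$. We leave open whether its additive term can be removed in the remaining range.

# Appendix

## A Proof of the Upper Bound in Theorem 1

In this section, we collect four noisy primitives, analyze one phase, and sum over the phases. In Appendices A and B, $k$ denotes the actual skyline size. This suffices because the bounds increase with $k$.

### A.1 Auxiliary Lemmas

**Lemma 2 (Noisy Search; Feige et al., 1994).** *Suppose $m$ bits have the form $1\cdots10\cdots0$, and each reading is independently wrong with probability at most $1/3$. For $\varepsilon\le1/3$, the number of ones can be found with probability at least $1-\varepsilon$ using at most $O(\log((m+1)/\varepsilon))$ readings.*

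We apply this to the bits $\mathbb I(b_j<a_j)$ along a list. If the list is not sorted, we enforce the same budget and allow any position as the answer.

**Lemma 3 (Asymmetric Vote).** *On a true statement, $\mathrm{Vote}(\alpha,\beta)$ errs with probability at most $2^{-\alpha}$ and has expected length at most $3\beta$. On a false statement, it errs with probability at most $2^{-\beta}$ and has expected length at most $3\alpha$.*

*Proof.* Consider a walk that steps up with probability $2/3$ and down otherwise. It ever reaches $-\alpha$ with probability $2^{-\alpha}$, and it first reaches $\beta$ after $3\beta$ steps in expectation. The second claim is symmetric. ∎

**Lemma 4 (Lexicographic Comparison).** *Two distinct points can be compared lexicographically with error at most $1/16$ and expected cost $O(d)$.*

*Proof.* For $j=1,\dots,d$, vote on "$a_j<b_j$" and on "$b_j<a_j$", with $\alpha=5$ and $\beta=\lceil\log(64d)\rceil$. Stop and answer according to the first yes, or answer arbitrarily if there is none.

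An error requires rejecting the first true statement or accepting a false one. This has probability at most $1/32+2d/(64d)=1/16$. Each false statement costs $O(1)$ in expectation. At most two true statements are examined in expectation, each at expected cost $O(\log d)$. ∎

**Lemma 5 (Knockout Tournament).** *Suppose one of $m$ items wins each of its duels with conditional probability at least $2/3$ given the past. For $\varepsilon\le1/3$, a tournament selects it with probability at least $1-\varepsilon$. The tournament always uses $O((m-1)\log(1/\varepsilon))$ duels.*

*Proof.* Decide each match at level $\ell\ge1$ by a majority of $O(\ell+\log(1/\varepsilon))$ duels. By the Azuma–Hoeffding inequality, the item loses such a match with probability at most $\varepsilon2^{-\ell}$. Level $\ell$ has $O(m/2^\ell)$ matches, and there are none when $m=1$. Sum over the levels. ∎

Now fix a phase with guess $z\ge9$. Call the points $s_1,\dots,s_{\min(k,z+1)}$ and their groups *relevant*. Define a set $J$ of *critical directions* as follows.

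- If $d\le z$, let $J=[d]$.
- If $d>z$, then for each ordered pair $(a,b)$ of distinct relevant points, put into $J$ one direction with $b_j<a_j$. Such a direction exists because $a$ is undominated.

The set $J$ depends only on the input and $z$, and $|J|\le2z^2$.

**Lemma 6 (Worst-Direction Certificate).** *Suppose $F=\{s_1,\dots,s_i\}$ with $i\le z$, and the lists in the directions of $J$ are sorted. Let $a$ be either a covered point or a relevant point outside $F$. Conditionally on the past, $\mathrm{Covered}(a,F)$ errs with probability at most $2z\varepsilon$.*

*Proof.* If $d\le z$, the answer is correct unless one of the $d$ searches fails.

Let $d>z$, and suppose $b\in F$ covers $a$. Refuting $b$ requires a yes vote on a false statement. By (2) and Lemma 3, this has probability at most $d\cdot\varepsilon/d$, whatever the state of the lists.

Finally, let $d>z$ and let $a\notin F$ be relevant. Each $b\in F$ has a direction $j\in J$ with $b_j<a_j$. If $b$ is still alive when that direction is reached, it is refuted unless the search or the vote fails. A union bound over $b$ gives $2z\varepsilon$. ∎

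### A.2 Main Proof

**Step 1: Correctness of a phase.** We show that, with probability at least $1-1/z$, the phase returns the skyline if $k\le z$ and reports overflow otherwise. Consider the first occurrence of any of the following *mistakes*.

1. A search fails while a relevant group is being sorted.
2. An insertion into a critical list fails.
3. A call made in line 2 for a relevant group, or made in line 4, errs on a covered point or a relevant point.
4. The tournament does not select $s_{i+1}$, although $F=\{s_1,\dots,s_i\}$ and $s_{i+1}$ is offered.

Until the first mistake, three properties hold: $F$ is a prefix $\{s_1,\dots,s_i\}$, the critical lists are sorted, and line 2 has deleted no relevant point.

To see this by induction, suppose $i<k$. By Lemma 1, every point ahead of $s_{i+1}$ in its group is covered, so it is deleted. Hence $s_{i+1}$ is offered, is selected, and is reported uncovered in line 4. It then joins $F$, or causes a correct overflow if $i=z$. If instead $i=k$, every offer is covered, and line 3 or line 4 returns $F$. Thus a phase without mistakes is correct.

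Before the first mistake, $s_{i+1}$ wins each duel with conditional probability at least $1-4z\varepsilon-1/16\ge2/3$. Indeed, against a covered offer, it wins if both calls to Covered are correct. Against an uncovered offer it is lexicographically larger, so it wins if its own call and the lexicographic comparison are correct. Lemma 5 therefore applies, whatever the other groups offer.

There are at most $2z^3$ opportunities for each of mistakes 1 and 2. There are at most $(z+1)(z^2+z+2)\le2z^3$ for mistake 3, and at most $z+1$ for mistake 4. By Lemmas 2, 5 and 6, the probability of a mistake is at most

$$
(4z^3+4z^4+z+1)\,\varepsilon\le5z^4\varepsilon\le1/z.
$$

**Step 2: Cost of a phase.** This step does not assume that the phase is correct. Lines 2–5 are repeated at most $\min(z,n)+1$ times. Each call in line 2 either deletes a point or is the last call of its group in that repetition. The tournaments use $O(z\cdot(n/z^2)\log z)=O(n)$ duels in total. Hence the number of calls to Covered is always at most $Cn$, for an absolute constant $C$.

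There are $O(n\log z)$ lexicographic comparisons, each of expected cost $O(d)$. There are $O(nd)$ searches in the lists, each of cost $O(\log z)$. It remains to bound the votes in (2), which occur only when $d>z$.

A vote on a true statement refutes a point with probability at least $1/2$. One call therefore makes at most $2z$ such votes in expectation, at total expected cost $O(z\log d)$. Since $x/\log x$ increases for $x\ge3$, we have $z\log d\le d\log z$.

A vote on a false statement requires a failed search or an unsorted list. Each list receives at most $z$ insertions, so the expected number of lists that ever become unsorted is at most $dz\varepsilon$. A call makes at most $z$ votes per direction. The expected number of these votes is therefore at most

$$
Cn\cdot z\cdot(d\varepsilon+dz\varepsilon)=O(nd),
$$

and each has conditional expected cost $O(\log z)$. The phase thus has expected cost $O(nd\log z)$.

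**Step 3: Combining the phases.** The total error is at most $\sum_i1/z_i\le2/z_0\le\delta$. Let $i^*$ be the first index with $z_{i^*}\ge k$, so that $z_{i^*}\le\max(z_0,k^2)$. Since $\log z_i$ doubles in each phase, the phases up to $i^*$ cost $O(nd\log(k/\delta))$.

For $i\ge i^*$, phase $i+1$ is reached with probability at most $1/z_i$. The later phases therefore add $O(nd\sum_i(\log z_i)/z_i)=O(nd)$. ∎

## B Proof of the Upper Bounds in Theorem 2

In this section, we analyze the deterministic algorithm and then remove its additive term by refuting pairs in batches.

### B.1 Auxiliary Lemmas

**Lemma 7 (Lexicographic Sorting; Bentley and Sedgewick, 1997).** *Any $m$ points can be sorted lexicographically with $O(m\log m+md)$ exact comparisons, deterministically.*

*Proof.* Using linear-time selection, split the points into those below, equal to and above the median in the current direction. Recurse, moving to the next direction for the middle part. Each split costs $O(1)$ per point. Each point either enters a part of at most half the size or advances one direction. ∎

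**Lemma 8 (Set Maxima; Goddard et al., 1993).** *Given $m$ nonempty subsets of a totally ordered set of $N$ elements, an always-correct randomized algorithm finds the maximum of every subset with $O(N\log(2+m/N))$ expected comparisons.*

By reversing the order, the same bound holds for minima.

**Lemma 9 (Batched Refutation).** *Given $u$ lexicographically sorted points, an always-correct randomized algorithm finds all dominance relations among them with $O(ud\log(2+u/d))$ expected exact comparisons.*

*Proof.* Break ties in every direction by lexicographic order. This preserves dominance, and each comparison in the resulting strict order costs one query.

Let $G$ initially contain every pair $(a,b)$ with $a$ lexicographically smaller than $b$. Call $b$ an *upper neighbor* of $a$, and $a$ a *lower neighbor* of $b$, while this pair is in $G$. The pair is *violated* in direction $j$ if $b_j<a_j$. We process the directions in turn and delete all violated pairs. At the end, $G$ is the dominance relation.

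Put

$$
B=u\lceil2+u/d\rceil,\qquad \psi(x)=x\log(8B/x),\qquad \psi(0)=0.
$$

On $[0,u]$, the function $\psi$ is increasing and concave, and satisfies $\psi(3x/4)\le0.9\,\psi(x)$.

Fix a direction, and let $H$ be the unknown graph of violated pairs still in $G$. We keep a set $V$ containing all non-isolated vertices of $H$, initially all $u$ points. While $N=|V|>0$, put $t=\lceil B/N\rceil$ and perform the following round.

1. For each $v\in V$, throw the other points of $V$ independently and uniformly into $t^2$ bins. For each bin, find the minimum of $v$ and its upper neighbors in the bin. Also find the maximum of $v$ and its lower neighbors in the bin. Every answer other than $v$ identifies a violated pair. Delete all these pairs.
2. Compute the same minima and maxima with a single bin for each $v$. Both answers equal $v$ exactly when $v$ is now isolated in $H$. Remove these vertices from $V$.

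By Lemma 8, the round has expected cost $O(N\log(2+t^2))=O(\psi(N))$.

Let $v$ have degree $D$ in $H$ at the start of the round, and fix $\min(D,t)$ of its neighbors in $H$. They fall into distinct bins with probability at least $1-\binom t2/t^2\ge1/2$. Each bin containing a neighbor in $H$ yields a violated pair at $v$. So, with probability at least $1/2$, at least $\min(D,t)$ pairs at $v$ are deleted.

Call the round *heavy* if at least $N/2$ vertices have degree greater than $t$ at its start, and *light* otherwise.

A heavy round deletes at least $Nt/8\ge B/8$ pairs in conditional expectation, since each pair is counted at most twice. There are fewer than $u^2/2$ pairs altogether. Over all directions, the expected number of heavy rounds is thus at most $4u^2/B\le4d$. Their expected cost is $O(d\,\psi(u))$.

In a light round, each vertex of degree at most $t$ leaves $V$ with probability at least $1/2$. The new size $N'$ has conditional mean at most $3N/4$. Jensen's inequality then gives $\mathbb E[\psi(N')\mid\text{past}]\le0.9\,\psi(N)$. Within one direction $\psi(N)$ never increases, so the expected sum of $\psi(N)$ over its light rounds is at most $10\,\psi(u)$.

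The total expected cost is $O(d\,\psi(u))=O(ud\log(2+u/d))$. ∎

### B.2 Main Proof

**Step 1: The deterministic algorithm.** Correctness follows from Lemma 1 and (1). Suppose a call to Covered refutes $e_j$ points in direction $j$. Each point is refuted at most once, so $\sum_je_j\le z$. By concavity, the call costs

$$
O\Big(\sum_{j=1}^d\log(2+e_j)\Big)=O\big(d\log(2+z/d)\big).
$$

A phase makes $O(n)$ calls, as in Appendix A. Sorting its groups costs $O(n\log z+nd)$ by Lemma 7, and its selections cost $O(nd)$. Apart from insertions, phase $i$ therefore costs $O(nd\,2^i)$.

The last phase $i^*$ satisfies $i^*=0$ or $2^{i^*}<2\log(k/d)$. These costs thus sum to $O(nd\log(2+k/d))$. The guesses at least double, so at most $3k$ points are inserted over all phases. The insertions cost $O(kd\log k)$.

**Step 2: The randomized algorithm.** Run the deterministic algorithm, but abandon it as soon as $|F|>\sqrt n$. Its insertions now cost $O(d\sqrt n\log n)=O(nd)$, so this run meets the claimed bound.

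If the run is abandoned, then $k>\sqrt n$. Sort all of $X$ lexicographically. By Lemma 7 this costs $O(n\log k+nd)$, which is within the bound because $\log k\le\log d+\log(2+k/d)$.

Reset $F=\emptyset$ and read the points in decreasing order, in batches of $\max(1,|F|)$ points. After each batch, use Lemma 9 to replace $F$ by the skyline of $F$ together with the batch. Later points cannot dominate earlier ones, so $F$ always consists of the true skyline points read so far.

Each call involves at most $2k$ points. Except possibly in the last call, at least half of them are new. The sizes of the calls sum to $O(n)$, and the total expected cost is $O(nd\log(2+k/d))$. ∎

## C Proof of the Lower Bounds

In this section, we use three families of inputs. Let $Q$ be the cost of the algorithm at $(n,d,k)$, which we may assume is finite.

### C.1 Auxiliary Lemmas

**Lemma 10 (One Raised Coordinate).** *In the exact model with error $1/3$, $Q=\Omega(nd)$. In the noisy model, $Q=\Omega(nd\log(1/\delta))$.*

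*Proof.* Let point $a\in[n]$ have value $a$ in every direction, so that the skyline has one point. For $a<n$ and $j\in[d]$, raising $a_j$ to $n+1$ changes the skyline. It affects only comparisons that involve $a$ in direction $j$. Let $N_{a,j}$ count these comparisons on the original input. Then $\sum_{a,j}\mathbb EN_{a,j}\le2Q$.

In the exact model, run the algorithm on both inputs with the same random seed. The outputs differ with probability at least $1/3$, so $\mathbb EN_{a,j}\ge1/3$.

In the noisy model, write $\mathrm{kl}$ for binary relative entropy. The chain rule and data processing give

$$
\mathbb EN_{a,j}\cdot\mathrm{kl}(1/3,2/3)\ \ge\ \mathrm{kl}(1-\delta,\delta)=\Omega(\log(1/\delta)).
$$

Summing over the $(n-1)d$ pairs proves both claims. ∎

**Lemma 11 (Hidden Staircase).** *In the exact model with error $1/3$, if $k\ge4d$, then $Q=\Omega(nd\log(2+k/d))$.*

*Proof.* Let $m=\lfloor d/2\rfloor$ and $s=\lfloor k/d\rfloor\ge4$. Pair the first $2m$ directions into $m$ *blocks*.

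Each block has $s$ *guards*. Its guard with *label* $t\in[s]$ has coordinates $(t,-t)$ in that block. In all other directions, guards have fixed distinct values greater than $n+1$. There are $ms\le k/2$ guards.

The remaining $n'\ge n/2$ points are *ordinary*, and have fixed distinct offsets $\gamma_a\in(0,1/2)$. Each ordinary point $a$ draws a uniform label $t_{a,i}\in[s]$ for each block $i$, and a uniform *special block* $i_a\in[m]$. All these draws are independent. Its coordinates in block $i$ are

$$
(t_{a,i}+\gamma_a,\ -t_{a,i}-\gamma_a)\ \text{ if }i\ne i_a,\qquad
(t_{a,i}-\gamma_a,\ -t_{a,i}-\gamma_a)\ \text{ if }i=i_a.
$$

If $d$ is odd, its last coordinate is $\gamma_a$. Each ordinary point is dominated by a guard of its special block. Hence this input $X$ has at most $k$ skyline points.

Call a comparison a *collision* if it is made within a block between two points with the same label there. Let $V_a$ be the number of blocks in which the ordinary point $a$ takes part in a collision, and let $V=\sum_aV_a$.

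*Many collisions are necessary.* Form $X^a$ from $X$ by using the first formula for $a$ in every block. Then $a$ has coordinate sum zero in each block. In any given block, the other ordinary points and that block's guards have sum at most zero and differ from $a$. None of them dominates $a$, so $a$ is in the skyline of $X^a$.

Run the algorithm on $X$ and $X^a$ with the same seed. In the run on $X^a$, list the blocks in the order of their first collision involving $a$. Let $\ell$ be the length of this list. The list is independent of $i_a$.

The two runs ask the same questions up to and including the first collision involving $a$ in block $i_a$. Their outputs differ with probability at least $1/3$, so $\mathbb E\ell\ge m/3$. If $i_a$ is in position $r$ of the list, then $V_a\ge r$ in the run on $X$. Therefore

$$
\mathbb EV_a\ge\frac{\mathbb E[\ell^2]}{2m}\ge\frac m{18}. \tag{3}
$$

*Collisions are expensive.* Condition on the seed and on all special blocks. Replace each answer by the three-way comparison of the two labels. If either point has no label in the direction queried, the answer is already known, and we use a fixed one of the three symbols. These new answers determine the real ones.

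The resulting transcript $Z$ is a leaf of a ternary decision tree. Its entropy is therefore at most $\log3$ times the expected number of comparisons.

The transcript also determines the collisions, which force equalities among labels. A component of these equalities that contains a guard has no free label. Every other nontrivial component has at least two random labels and only one free label. So at most $s^{n'm-V/2}$ of the $s^{n'm}$ label assignments are consistent with $Z$. Its entropy is thus at least $\tfrac12\mathbb E[V]\log s$.

Averaging over the conditioning and using (3), we obtain

$$
Q\ge\frac{n'm\log s}{36\log3}.
$$

The claim follows from $m\ge d/3$ and $s^2\ge2+k/d$. ∎

**Lemma 12 (Many Raised Coordinates).** *In the noisy model, if $d\ge3$ and $k\ge200^2$, then $Q=\Omega(nd\log k)$.*

*Proof.* Let $N=(n-1)(d-2)$ and $\rho=k/(100N)$. For $a<n$ and $3\le j\le d$, draw independent bits $B_{a,j}$ with mean $\rho$. Point $n$ has value $n$ in every direction. Point $a<n$ has

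$$
a_1=a,\qquad a_2=n-a,\qquad a_j=a+nB_{a,j}\quad(j\ge3).
$$

The skyline consists of point $n$ and the points having a nonzero bit.

We simulate comparisons by *readings* of the bits, each flipped independently with probability $1/10$. A reading $Y$ gives the unbiased estimate $\hat B=(10Y-1)/8\in\{-1/8,9/8\}$. Put $B_{n,j}=\hat B_{n,j}=0$.

For $a<b$ and $j\ge3$, the statement "$b_j<a_j$" has truth value $B_{a,j}(1-B_{b,j})$. Using fresh readings, answer yes with probability

$$
\frac{1+\hat B_{a,j}(1-\hat B_{b,j})}3\in[0,1].
$$

Given the bits, this answer is wrong with probability exactly $1/3$, independently of earlier answers. The reverse comparison is its negation, and the first two directions need no readings. So each comparison uses at most two readings.

By Markov's inequality, at most $k/5$ bits are nonzero with probability at least $0.95$. In that case the skyline has at most $k$ points, and at most $(n-1)/4$ of them differ from point $n$.

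Call a run *short* if it makes at most $20Q$ readings and outputs at most $(n-1)/4$ points other than $n$. A second use of Markov's inequality gives

$$
\Pr(\text{short and correct})\ge2/3-0.05-0.1>1/2. \tag{4}
$$

Condition on the complete record of a short run, including all internal randomness. The likelihood factorizes over the bits, so they remain independent. A bit read at most $T=80Q/N$ times has posterior odds at least $\rho\,9^{-T}$ of being nonzero.

At most $N/4$ bits are read more than $T$ times, and at most $N/4$ belong to output points. For the output to be correct, all the remaining bits must be zero, and there are at least $N/2$ of them. This has conditional probability at most

$$
(1+\rho\,9^{-T})^{-N/2}\le\big(1+k\,9^{-T}/200\big)^{-1}.
$$

By (4), $9^T\ge k/200\ge\sqrt k$. Hence $Q=NT/80=\Omega(nd\log k)$. ∎

### C.2 Main Proof

**Exact comparisons.** Apply Lemma 11 when $k\ge4d$. Otherwise $\log(2+k/d)=O(1)$, and Lemma 10 suffices. This completes the proof of Theorem 2.

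**Noisy comparisons.** Lemma 10 gives $Q=\Omega(nd\log(1/\delta))$, so it remains to show $Q=\Omega(nd\log k)$. For $k<200^2$, this also follows from Lemma 10. For larger $k$ and $d\ge3$, it is Lemma 12. For $d=2$, it follows from the exact lower bound, because an algorithm with exact answers can add the noise itself.

This completes the proof of Theorem 1. Corollary 1 is the case $k=n$ of the two theorems. ∎
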